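# Universal and Uniform Learning Conflict for Finite Dictionaries under Heavy Tails of Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregation under squared loss of $M$ functions with values in $[0,1]$, when the conditional second moment of the response is bounded by an unknown number $v$. For bounded responses, Høgsgaard, Rebeschini and Wegel showed that a minimax optimal algorithm can also make the probability of positive excess risk exponentially small under every fixed distribution. We determine how far this extends. It remains true when a bound on $v$ is known, and at distributions whose noise has an exponential moment. In general it fails, already for $M=2$.

The minimax rate and nearly exponential universal rates are attainable separately. However, an algorithm with excess risk at most $Kv/n$ under all distributions has at best a polynomial universal rate. For fixed $K\gtrsim\varepsilon^{-3}\log M$, the best degree of this polynomial lies between $(1-\varepsilon)K$ and $(1+\varepsilon)K$. More generally, for $K\gtrsim\log M$ and large $n/K$, we find the trade-off up to constants at every distribution with independent, symmetric, unbounded noise under which some dictionary element is suboptimal. For well-specified problems with tails of Student or log-normal type, we find its exact leading constant as $K$ and $n/K$ grow. One algorithm attains these bounds without knowing the noise.

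## 1 Introduction

In model selection aggregation, an algorithm receives a dictionary $\mathcal F=\{f_1,\dots,f_M\}$ of functions $\mathcal X\to[0,1]$ and a sample $\mathbf S=(X_i,Y_i)_{i=1}^n\sim P^n$. Its output $\hat f$ is judged by the excess risk
$$\mathcal E_P(\hat f)=\mathcal R_P(\hat f)-\min_{f\in\mathcal F}\mathcal R_P(f),\qquad \mathcal R_P(f)=\mathbb E_P(f(X)-Y)^2 .$$
A *uniform* guarantee bounds this quantity for all $P$ at once. A *universal* guarantee describes its decay under each fixed $P$, with constants that may depend on $P$.

For $Y\in[0,1]$, Høgsgaard, Rebeschini and Wegel [15, Theorem 5] proved that the two kinds of guarantee are compatible. The $Q$-aggregation estimator has the minimax rate $\log(M/\delta)/n$ at every confidence level $1-\delta$, and it also satisfies
$$\forall P\ \ \exists C,c>0\ \ \forall n:\qquad P^n\big(\mathcal E_P(\hat f)>0\big)\le Ce^{-cn}.\tag{1}$$
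A conflict appears in [15] only for infinite dictionaries. On a specially constructed family of distributions, a uniform rate $1/\varphi$ then limits the probability in (1) to $\exp(-\Theta(n/\varphi))$.

Boundedness is not needed for the uniform guarantee. If the conditional second moment of $Y$ is at most $v$, the rate $v\log(M/\delta)/n$ is attainable [20]. Gaussian noise shows that its dependence on $v$, $M$ and $n$ is optimal as long as it is at most one [22]. The scale $v$ is rarely known, and the estimator in [15, Theorem 5] uses no scale parameter. This suggests the following question.

> **Question:** *For a finite dictionary and noise of unknown scale, which universal rates are compatible with a given uniform guarantee?*

We show that the answer depends on the tail of the noise. Under Student noise, for example, minimax optimality rules out every universal rate faster than polynomial.

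### 1.1 Definitions and Preliminaries

Throughout, $\mathcal F$ consists of $M\ge2$ distinct measurable functions with values in $[0,1]$, and $Y$ is real-valued. Algorithms are deterministic and may output any measurable function. We write $\eta(x)=\mathbb E[Y\mid X=x]$ for the regression function, $\xi=Y-\eta(X)$ for the noise, and $\|\cdot\|$ for the norm of $L_2(P_X)$. Thus $\mathcal R_P(f)=\mathbb E\xi^2+\|f-\eta\|^2$. The set of risk minimizers in $\mathcal F$ is $\mathcal F^\star$, and $f^\star$ is one of them. The problem is *well-specified* if $\eta\in\mathcal F$.

The *scale* of $P$ is
$$v(P)=\operatorname*{ess\,sup}_x\ \max_{a\in\{0,1\}}\mathbb E\big[(Y-a)^2\mid X=x\big],$$
and $\mathcal P_2$ is the set of distributions of finite scale. If $Y\in[0,1]$, then $1/4\le v(P)\le1$. By convexity, for every measurable $a:\mathcal X\to[0,1]$ we have, almost surely,
$$\mathbb E[(Y-a(X))^2\mid X]\le v(P),\qquad |\eta-a|\le\sqrt{v(P)},\qquad \mathbb E\xi^2\le v(P).\tag{2}$$

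**Uniform Learning.** As in [15], we describe a uniform rate by its reciprocal $\varphi$.

**Definition 1.** Fix $\mathcal F$, $n$ and $\varphi>0$. An algorithm is *$\varphi$-uniform* if at least one of the following holds:

- $P^n\big(\mathcal E_P(\hat f)>v(P)/\varphi\big)\le1/2$ for all $P\in\mathcal P_2$;
- $\mathbb E\,\mathcal E_P(\hat f)\le v(P)/\varphi$ for all $P\in\mathcal P_2$.

We always write $K=n/\varphi$, so that the guarantee reads $Kv(P)/n$. Minimax optimality at all scales corresponds to $K\asymp\log M$. Our lower bounds need only one of the two conditions, and our algorithm satisfies both.

**Universal Learning.** We call $P^n(\mathcal E_P(\hat f)>0)$ the *failure probability* at $P$. It will be governed by the following functions.

**Definition 2.** For $P\in\mathcal P_2$, let
$$h(t)=\log\frac{2}{P(t<|\xi|\le2t)}\in[\log2,\infty],\qquad \lambda(t)=\min\Big\{1,\ \inf_{1\le u\le t}\frac{h(u)}u\Big\}\quad(t\ge1).$$
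The noise has a *slowly varying log-tail* if $h(t)<\infty$ for all large $t$ and, for all $0<a<b$,
$$\lim_{t\to\infty}\frac{-\log P(at<|\xi|\le bt)}{h(t)}=1 .$$
In that case we write $H(t)=h(t)-\log t$.

The function $\lambda$ is positive and nonincreasing. It is bounded away from zero exactly when $\mathbb Ee^{s|\xi|}<\infty$ for some $s>0$. One direction is Markov's inequality, and the other follows by summing over dyadic intervals.

Student, Pareto and log-normal tails have slowly varying log-tails. Chebyshev's inequality gives $h(t)\ge2\log t-O(1)$, so that
$$h(t)/3\le H(t)\le h(t)\quad\text{for large }t,\qquad H(t)\to\infty.\tag{3}$$

**Definition 3.** A distribution $P\in\mathcal P_2$ is a *symmetric model* if $\xi$ is independent of $X$, symmetric and unbounded.

### 1.2 Summary of Main Results

Our first conclusion is that the constant in the uniform bound becomes the degree of a polynomial universal rate.

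**Theorem (Consequence of Theorems 2 and 3).** *Let $\varepsilon\in(0,1)$ and fix $K\ge C\varepsilon^{-3}\log M$, where $C$ is a universal constant.*

1. *Some algorithm has expected excess risk at most $Kv(P)/n$ for all $n$ and all $P\in\mathcal P_2$. At each $P\in\mathcal P_2$, its failure probability is at most $n^{-(1-\varepsilon)K}$ for all large $n$.*
2. *For every dictionary there is one $P\in\mathcal P_2$ at which every algorithm with this uniform bound has failure probability at least $n^{-(1+\varepsilon)K}$ for all large $n$.*

Without the uniform requirement, every rate $e^{-\psi(n)}$ with $\psi(n)=o(n)$ is attainable on all of $\mathcal P_2$ (Corollary 2). With a known bound on the scale, both guarantees of [15] hold (Proposition 1). The loss therefore comes from requiring minimax optimality at an unknown scale.

Our second conclusion describes the trade-off at individual distributions.

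**Theorem (Consequence of Theorems 1 and 3).** *Let $P$ be a symmetric model with $\mathcal F^\star\ne\mathcal F$. For large $\varphi$ and $n/\varphi\gtrsim\log M$, the least failure probability at $P$ of a $\varphi$-uniform algorithm lies between $\frac14e^{-Cn\lambda(c\varphi)}$ and $Ce^{-cn\lambda(C\varphi)}$. Here $c,C>0$ depend on $(P,\mathcal F)$.*

No regularity of the tail is assumed. The lower bound holds at a prescribed distribution and at every sample size, even for an algorithm designed with that distribution in mind. Table 1 gives examples.

**Table 1.** Order of $\log(1/\text{least failure probability})$ in the setting of the preceding theorem.

| Noise | Uniform rate $1/\varphi$ | Minimax rate ($K$ fixed) |
|---|---|---|
| Exponential moment | $n$ | $n$ |
| Weibull with shape $\beta<1$ | $n\varphi^{\beta-1}$ | $n^\beta$ |
| Log-normal | $(n/\varphi)\log^2\varphi$ | $\log^2n$ |
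| Student, finite variance | $(n/\varphi)\log\varphi$ | $\log n$ |

### 1.3 Related Work and Background

**Aggregation.** The minimax rates are due to Tsybakov [22]. Procedures that are optimal in deviation include the star estimator [1] and $Q$-aggregation [8, 17]. Under heavy tails, Mendelson [19] combines tournaments with midpoints. Mourtada, Vaškevičius and Zhivotovskiy [20] obtain optimal deviations under a conditional second moment bound. We do not claim the order $v\log(M/\delta)/n$ as new. Our contribution is its relation to the failure probability, including the leading constant.

**Universal Learning.** The framework was introduced in [5] and extended to agnostic classification in [14]. The compatibility question, the criterion (1) and the parameterization by $\varphi$ come from [15].

The closest earlier result under heavy tails concerns best-arm identification. Building on Glynn and Juneja [13], Kagrecha, Nair and Jagannathan [16] show that consistency excludes exponentially small error under regularly varying tails, while $\exp(-cn^{1-q})$ is attainable for every $q\in(0,1)$. Their lower bound is $e^{-o(n)}$ and involves no uniform rate. Trade-offs between the two kinds of guarantee for bandit regret with unknown moment bounds are studied in [12].

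**Robust Mean Estimation.** Devroye, Lerasle, Lugosi and Oliveira [10] prove that no mean estimator is sub-Gaussian at all confidence levels for all distributions of finite variance. Their hard distributions change with $n$, so their result does not describe the learning curve at a fixed distribution. Perturbations of a given distribution appear in [9]. Our lower bounds are asymmetric two-point arguments in the spirit of Brown and Low [6]. Our upper bounds use Catoni's influence function [7], min-max comparisons [2], trimmed means [18, 21] and the truncation method of Fuk and Nagaev [11].

## 2 Warm-up: Known Scale

Both of our algorithms choose from the finite set $\mathcal G_m$ of averages of $m$ dictionary elements, with repetitions allowed. Note that $|\mathcal G_m|\le M^m$. The next lemma is a discrete version of the optimality condition for $Q$-aggregation [8, 17].

**Lemma 1.** *For every $P\in\mathcal P_2$ and $m\ge1$, there is $g^\circ\in\mathcal G_m$ such that*
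$$\mathcal R_P(g^\circ)+\frac{m-1}{m+1}\|g^\circ-f\|^2\le\mathcal R_P(f)\qquad\text{for all }f\in\mathcal F .$$

*Proof.* For a probability vector $\rho$, let $f_\rho=\sum_i\rho_if_i$ and $J(\rho)=\sum_i\rho_i\|f_i-f_\rho\|^2$. Put $\theta=m/(m+1)$. Let $\rho$ minimize $\sum_i\rho_i\mathcal R_P(f_i)-\theta J(\rho)$ among probability vectors with entries in $\frac1m\mathbb Z$, and set $g^\circ=f_\rho$.

Moving mass $1/m$ from an index $i$ in the support to any index $j$ cannot decrease the objective. Hence
$$\mathcal R_P(f_j)-\mathcal R_P(f_i)-\theta\big(\|f_j-g^\circ\|^2-\|f_i-g^\circ\|^2\big)+\frac\theta m\|f_j-f_i\|^2\ge0 .$$
Average over $i\sim\rho$, using
$$\sum_i\rho_i\mathcal R_P(f_i)=\mathcal R_P(g^\circ)+J(\rho),\qquad \sum_i\rho_i\|f_j-f_i\|^2=\|f_j-g^\circ\|^2+J(\rho).$$
The coefficient of $J(\rho)$ is $-1+\theta+\theta/m=0$, and that of $\|f_j-g^\circ\|^2$ is $-(m-1)/(m+1)$. ∎

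From now on, $m\ge5$ and $\kappa=(m-2)/(m+1)\in[1/2,1)$. For $g\in\mathcal G_m$ and $f\in\mathcal F$, define
$$Z^{g,f}=(g(X)-Y)^2-(f(X)-Y)^2+\kappa\,(g(X)-f(X))^2 .$$
Then $Z^{g,f}=2(g-f)(X)\,(a(X)-Y)$, where $a=\frac{1+\kappa}2g+\frac{1-\kappa}2f$ takes values in $[0,1]$. By (2) and Lemma 1,
$$\mathbb E(Z^{g,f})^2\le4v(P)\|g-f\|^2,\qquad \mathbb EZ^{g^\circ,f}\le-\frac{\|g^\circ-f\|^2}{m+1},\qquad \mathbb EZ^{g,f^\star}=\mathcal E_P(g)+\kappa\|g-f^\star\|^2.\tag{4}$$

These relations already show that heavy tails alone cause no conflict.

**Proposition 1.** *For every $\bar v>0$, there is an algorithm such that, for all $P$ with $v(P)\le\bar v$, all $n$ and all $x>0$,*
$$P^n\big(\mathcal E_P(\hat f)>24\bar vx/n\big)\le2M^6e^{-x}.$$
*It also satisfies (1) for these distributions.*

*Proof.* Take $m=5$, so that $\kappa=1/2$, and let $\theta=1/(12\bar v)$. Catoni's function $\chi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ satisfies $e^{\pm\chi(z)}\le1\pm z+z^2/2$. Set $\tilde Z(g,f)=\frac1{\theta n}\sum_i\chi(\theta Z_i^{g,f})$, and let $\hat f$ minimize $\max_{f\in\mathcal F}\tilde Z(g,f)$ over $g\in\mathcal G_5$.

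By Chernoff's bound, (4) and a union bound, with probability at least $1-2M^6e^{-x}$ all pairs satisfy
$$|\tilde Z(g,f)-\mathbb EZ^{g,f}|\le\|g-f\|^2/6+12\bar vx/n .$$
On this event, (4) gives $\max_f\tilde Z(g^\circ,f)\le12\bar vx/n$ and $\tilde Z(\hat f,f^\star)\ge\mathcal E_P(\hat f)-12\bar vx/n$. This proves the tail bound.

The positive excess risks in the finite set $\mathcal G_5$ are bounded below by some $\Delta>0$. Taking $x=n\Delta/(48\bar v)$ gives (1). ∎

## 3 Best of Both Worlds at an Unknown Scale?

### 3.1 Two Impossibility Results

The first lower bound applies to every symmetric model, whether or not it is well-specified.

**Theorem 1.** *Let $P$ be a symmetric model with $\mathcal F^\star\ne\mathcal F$. There are $c,C,\varphi_0>0$, depending only on $(P,\mathcal F)$, such that for all $n$ and all $\varphi\ge\varphi_0$, every $\varphi$-uniform algorithm satisfies*
$$P^n\big(\mathcal E_P(\hat f)\ge c\big)\ge\tfrac14\exp\big(-Cn\lambda(c\varphi)\big).$$

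The second has a leading constant that depends on neither the dictionary nor the covariate distribution. Below, $C_0$ is a sufficiently large universal constant.

**Theorem 2.** *Let $P$ be a well-specified symmetric model with $\mathcal F^\star\ne\mathcal F$, whose noise has a slowly varying log-tail. Let $\varepsilon\in(0,1)$. There are $c,\varphi_0>0$, depending only on $(P,\mathcal F,\varepsilon)$, such that whenever $\varphi\ge\varphi_0$ and $K=n/\varphi\ge C_0\varepsilon^{-3}$, every $\varphi$-uniform algorithm satisfies*
$$P^n\big(\mathcal E_P(\hat f)\ge c\big)\ge\exp\big(-(1+\varepsilon)KH(\varphi)\big).$$

Both proofs are in Appendix A.

*Remark 1.* In a well-specified problem, the excess risk is nonnegative. Both bounds, multiplied by $c$, then also bound the expected excess risk from below.

**Proof Idea.** Suppose that the dictionary consists of two constants at distance $d$, and that the smaller one is $\eta$. Replace a fraction $w$ of the noise values by outliers of size about $d/w$. The other constant becomes the regression function, and the scale becomes about $d^2/w$. The uniform guarantee now demands squared error about $d^2/(w\varphi)$. As soon as $w$ exceeds $1/\varphi$, the algorithm must move away from $\eta$.

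Thus slightly more than $K$ outliers of order $\varphi$ must change the output, whatever the value of $d$. Under the original distribution, that many outliers occur with probability roughly $(\varphi e^{-h(\varphi)})^K=e^{-KH(\varphi)}$. For general dictionaries, we let the size and frequency of the outliers depend on $x$.

### 3.2 A Trimmed $Q$-Tournament

The lower bound suggests that an optimal algorithm should ignore almost $K$ unfavorable observations, and no more. For $U\in[0,\infty)^n$, define the trimmed mean
$$\tau_j(U)=\min_{|I|\le j}\ \frac1n\sum_{i\notin I}U_i .$$
For a function of $(X,Y)$, we apply $\tau_j$ to its values on the sample. Subscripts $+$ and $-$ denote positive and negative parts.

**Algorithm 1 (Trimmed $Q$-tournament).** The parameters are integers $m\ge5$ and $k\ge\ell\ge1$.

1. Set $T=1+mn/k$. For a function $U$ of $(X,Y)$, write $\bar U=U\,\mathbf 1\{|Y|\le T\}$.
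2. For $g\in\mathcal G_m$ and $f\in\mathcal F$, compute
$$\hat Z(g,f)=\tau_k(\bar Z^{g,f}_+)-\tau_\ell(\bar Z^{g,f}_-),\qquad S(g)=\max_{f\in\mathcal F}\hat Z(g,f).$$
3. Keep the candidates $\hat{\mathcal G}=\{g\in\mathcal G_m:S(g)\le\max\{0,\min_{g'}S(g')\}\}$.
4. With $L^g=g(X)^2-2g(X)Y$, return a minimizer of $\tau_k(\bar L^g_+)-\tau_k(\bar L^g_-)$ over $\hat{\mathcal G}$. Break ties in a fixed order.

Given $\varepsilon,\delta\in(0,1)$ and $K$, we use
$$m=\lceil44/\varepsilon\rceil,\qquad \ell=\lceil\log(6M^{m+1}/\delta)\rceil,\qquad k=\lceil(1-\varepsilon/2)K\rceil.\tag{5}$$
None of these depends on the distribution.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$ and $K=n/\varphi\ge C_0\varepsilon^{-3}\log(M/\delta)$. For every $P\in\mathcal P_2$, Algorithm 1 with parameters (5) satisfies*
$$P^n\big(\mathcal E_P(\hat f)>v(P)/\varphi\big)\le\delta\qquad\text{and}\qquad\mathbb E\,\mathcal E_P(\hat f)\le v(P)/\varphi .$$
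*Moreover, there are $c,C,\varphi_0>0$, depending only on $(P,\mathcal F,\varepsilon)$, such that for $\varphi\ge\varphi_0$ the failure probability is at most each of the following:*

- *(a) $C\exp(-cn\lambda(C\varphi))$;*
- *(b) $\varphi^{-(1-\varepsilon)K}$;*
- *(c) $\exp(-(1-\varepsilon)KH(\varphi))$, if the noise has a slowly varying log-tail.*

The theorem needs no symmetry, independence or correct specification. Its proof is in Appendix B.

**Proof Outline.** Every candidate that survives step 3 satisfies the uniform bound. Deleting $k$ observations changes a comparison at distance $d$ by at most about $2d\sqrt{vk/n}$. The offset $\kappa d^2$ absorbs this at a cost of $vk/(\kappa n)$, and $\kappa$ is close to one. The trimming is unequal so that $g^\circ$ loses only $\ell$ favorable observations. This keeps the threshold in step 3 of lower order and preserves the leading constant.

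Under a fixed distribution, the algorithm fails only if one of finitely many trimmed means is wrong by a constant. We bound the probability of this event in terms of the tail of the noise.

### 3.3 Tightness of Theorems 1–3

Let $\pi_P(n,\varphi)$ be the infimum of the failure probability at $P$ over all $\varphi$-uniform algorithms. The three theorems, with $\delta=1/2$, immediately give the following.

**Corollary 1.** *Let $P$ be a symmetric model with $\mathcal F^\star\ne\mathcal F$. There are $c,C,\varphi_0>0$ such that, for $\varphi\ge\varphi_0$ and $n/\varphi\ge8C_0\log(2M)$,*
$$\tfrac14e^{-Cn\lambda(c\varphi)}\le\pi_P(n,\varphi)\le Ce^{-cn\lambda(C\varphi)} .$$
*If $P$ is also well-specified and its noise has a slowly varying log-tail, then, as $\varphi\to\infty$ and $n/\varphi\to\infty$,*
$$\log\frac1{\pi_P(n,\varphi)}=(1+o(1))\,\frac n\varphi\,\big(h(\varphi)-\log\varphi\big).$$

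For Student noise with $\alpha>2$ degrees of freedom, the last formula reads $\pi_P(n,\varphi)=\varphi^{-(\alpha-1+o(1))n/\varphi}$.

To obtain the first theorem of Section 1.2, apply Theorems 2 and 3(b) with $\varepsilon/2$ in place of $\varepsilon$. For the lower bound, let $P_X$ be a point mass at which $f_1\ne f_2$, and let $\eta=f_1$. Give the noise a density proportional to $(e+|t|)^{-3}\log^{-2}(e+|t|)$. This noise has finite variance and a slowly varying log-tail, and $H(t)\sim\log t$.

We next record the two ends of the trade-off.

**Corollary 2.**

1. *For every $\psi(n)=o(n)$, some algorithm has, at each $P\in\mathcal P_2$, failure probability at most $e^{-\psi(n)}$ for all large $n$.*
2. *For every $\delta\in(0,1)$, some algorithm has excess risk $O(v(P)\log(M/\delta)/n)$ on $\mathcal P_2$, both in expectation and with probability $1-\delta$. It satisfies (1) at every $P\in\mathcal P_2$ whose noise has an exponential moment.*
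3. *Let $P$ be a symmetric model with $\mathcal F^\star\ne\mathcal F$ whose noise has no exponential moment. Then no algorithm that is $\varphi(n)$-uniform with $\varphi(n)\to\infty$ satisfies (1) at $P$.*

*Proof.* For part 1, use Theorem 3(b) with $\varepsilon=\delta=1/2$ and $K=\max\{\psi(n),8C_0\log(2M)\}$. Then $\varphi\to\infty$, so $\varphi^{-K/2}\le e^{-K}$ eventually. For part 2, use Theorem 3(a) with $\varepsilon=1/2$ and $K=8C_0\log(M/\delta)$, and recall that $\lambda$ is bounded away from zero. Part 3 follows from Theorem 1, since there $\lambda(t)\to0$. ∎

*Remark 2.* Part 2 cannot be strengthened to one algorithm that is optimal at all confidence levels on $\mathcal P_2$. Such an algorithm would be $\varphi$-uniform with bounded $K$, and it would make $P^n(\mathcal E_P(\hat f)\ge c)$ exponentially small. This contradicts Theorem 1 for Student noise. It is the counterpart for aggregation of the obstruction in [10].

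## 4 Conclusion

For finite dictionaries, the compatibility of minimax and exponential rates extends to noise with an exponential moment, and to heavy-tailed noise of known scale. When the scale is unknown, two functions suffice for a trade-off. In the worst case, a uniform bound $Kv/n$ permits failure probability $(K/n)^{(1+o(1))K}$ and no better, as $K$ and $n/K$ grow.

Several questions remain. Our lower bounds at individual distributions assume independent symmetric noise, although the uniform guarantee is required on all of $\mathcal P_2$. We identify the leading constant only for well-specified problems with slowly varying log-tails. Finally, Algorithm 1 examines up to $M^{O(1/\varepsilon)}$ candidates, and we do not know whether a convex program attains the same constant.

## Appendix A: Proofs of the Lower Bounds

### A.1 Construction of the Distributions

Fix a symmetric model $P$ and a function $f\in\mathcal F\setminus\mathcal F^\star$. Write $v=v(P)$ and $b=f-\eta$. After changing $\eta$ on a null set, $|b|\le\sqrt v$ everywhere. We use the convention $\operatorname{sign}(0)=1$.

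**Lemma 2.** *Let $r>1$, and let $t:\mathcal X\to(0,\infty)$ be measurable with finitely many values. Suppose that $t\ge|b|$ and that $q(x):=P(t(x)<\xi\le rt(x))>0$ for all $x$. Let*
$$A=\{(x,y):t(x)<\operatorname{sign}(b(x))(y-\eta(x))\le rt(x)\}.$$
*There is $Q\in\mathcal P_2$ with $Q_X=P_X$ and regression function $f$ such that*
$$v(Q)\le1+v+r\sup_x|b(x)|t(x),\qquad \frac{dQ}{dP}(x,y)=1-w(x)+\frac{w(x)}{q(x)}\mathbf 1_A(x,y),$$
*where $0\le w\le|b|/t$.*

*Proof.* Let $\mu(x)=\mathbb E[\xi\mid t(x)<\xi\le rt(x)]\ge t(x)$, and set $w=|b|/\mu\le1$. By symmetry and independence, $P(A\mid X=x)=q(x)$. The displayed density therefore defines a distribution with the same marginal. Given $X=x$, it uses the original law with probability $1-w(x)$, and that law conditioned on $A$ otherwise.

It follows that
$$\mathbb E_Q[Y-\eta(X)\mid X=x]=w(x)\operatorname{sign}(b(x))\mu(x)=b(x),$$
so the regression function of $Q$ is $f$. Also,
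$$\operatorname{Var}_Q(Y\mid X=x)\le\mathbb E_Q[(Y-\eta(X))^2\mid X=x]\le v+w(x)\,rt(x)\mu(x)=v+r|b(x)|t(x).$$
Adding $(f(x)-a)^2\le1$ for $a\in\{0,1\}$ bounds $v(Q)$. ∎

For this distribution, $\mathcal E_Q(\hat f)=\|\hat f-f\|^2\ge0$. Hence every $\varphi$-uniform algorithm satisfies
$$Q^n\Big(\|\hat f-f\|^2\le(1+\gamma)\frac{v(Q)}\varphi\Big)\ge\frac\gamma2\qquad\text{for all }\gamma\in(0,1].\tag{6}$$
This is immediate under the first condition of Definition 1. Under the second, it follows from Markov's inequality.

### A.2 Proof of Theorem 1

Let
$$\Delta=\|f-\eta\|-\|f^\star-\eta\|>0,\qquad B=\max\{1,\sqrt v\},\qquad c_1=\frac{\Delta^2}{32B}.$$
Since $\xi$ is unbounded, there is $t_0\ge B$ with $h(t_0)<\infty$. Assume $\varphi\ge\max\{16(1+v)/\Delta^2,\ t_0/c_1\}$.

Let $E=\{\|\hat f-f\|\le\Delta/2\}$. On $E$ we have $\|\hat f-\eta\|\ge\|f^\star-\eta\|+\Delta/2$, and therefore $\mathcal E_P(\hat f)\ge\Delta^2/4$.

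Take any $t\in[B,c_1\varphi]$ with $h(t)<\infty$. Apply Lemma 2 with this constant $t$ and $r=2$, so that $q=e^{-h(t)}$. Then
$$\frac{2v(Q)}\varphi\le\frac{2(1+v)+4Bt}\varphi\le\frac{\Delta^2}4 .$$
By (6) with $\gamma=1$, we get $Q^n(E)\ge1/2$.

Convexity of relative entropy, applied conditionally on $X$, gives
$$\mathrm{KL}(Q\|P)\le\mathbb E[w(X)]\log(1/q)\le Bh(t)/t .$$
By data processing, $n\,\mathrm{KL}(Q\|P)\ge Q^n(E)\log(1/P^n(E))-\log2$. Optimizing over $t$ yields
$$P^n(E)\ge\tfrac14e^{-2Bn\lambda'},\qquad \lambda'=\inf_{B\le t\le c_1\varphi}\frac{h(t)}t .$$

Since $h\ge\log2$, we have $\lambda(c_1\varphi)\ge\min\{(\log2)/B,\lambda'\}$. Since also $\lambda'\le h(t_0)/t_0$, it follows that $\lambda'\le C'\lambda(c_1\varphi)$ for a constant $C'$ depending only on $P$. Finally, take $c=\min\{c_1,\Delta^2/4\}$, enlarge $\varphi_0$ so that $c\varphi_0\ge1$, and use that $\lambda$ is nonincreasing. ∎

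### A.3 Proof of Theorem 2

Now $|b|\le1$ and $d:=\|b\|>0$. Let $\gamma=\varepsilon/18$, so that $(1+\gamma)^9\le1+\varepsilon$. For $C_0$ large enough, $K\ge4/\gamma^3$. All limits below are taken as $\varphi\to\infty$ and do not depend on $n$.

**Choice of the outliers.** For an integer $L$, let $\beta(x)=\max\{1,\lceil L|b(x)|\rceil\}/L$. Then $|b|\le\beta\le\min\{1,|b|+1/L\}$. Fix $L$ so large that $\|\beta\|^2\le(1+\gamma)d^2$. Set
$$W=\frac{d^2\varphi}{(1+\gamma)^4},\qquad t(x)=\frac W{\beta(x)},\qquad r=1+\gamma .$$
The ratio $t(x)/\varphi$ lies in a fixed finite set. By Definition 2 and Chebyshev's inequality, uniformly in $x$,
$$q(x)=e^{-(1+o(1))h(\varphi)}\qquad\text{and}\qquad q(x)=O(\varphi^{-2}).$$
For large $\varphi$, Lemma 2 therefore applies. It gives
$$v(Q)\le1+v+(1+\gamma)W\le(1+\gamma)^2W,\qquad w\le\beta^2/W .$$

**The algorithm leaves $\eta$.** Let $E=\{\|\hat f-f\|^2\le d^2/(1+\gamma)\}$. By (6), $Q^n(E)\ge\gamma/2$. On $E$, the triangle inequality gives
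$$\mathcal E_P(\hat f)=\|\hat f-\eta\|^2\ge d^2\big(1-(1+\gamma)^{-1/2}\big)^2=:c .$$

**Counting the outliers.** For large $\varphi$,
$$Q(A)\le\mathbb Ew(X)+\sup_xq(x)\le\frac{(1+\gamma)^5}\varphi+O(\varphi^{-2})\le\frac{(1+\gamma)^6}\varphi .$$
Let $N$ be the number of sample points in $A$. Under $Q^n$, its mean and variance are at most $(1+\gamma)^6K$. Chebyshev's inequality gives
$$Q^n\big(N>(1+\gamma)^7K\big)\le\frac1{\gamma^2K}\le\frac\gamma4 .$$
Thus the event $E'=E\cap\{N\le(1+\gamma)^7K\}$ has $Q^n(E')\ge\gamma/4$.

**Change of measure.** Outside $A$, the density $dQ/dP$ is at most one. On $A$, for large $\varphi$, it is at most
$$1+\frac1{Wq(x)}=\exp\big((1+o(1))h(\varphi)-\log\varphi\big)\le e^{(1+\gamma)H(\varphi)},$$
where we used (3). Hence $dQ^n/dP^n\le\exp((1+\gamma)^8KH(\varphi))$ on $E'$. Since $H(\varphi)\to\infty$, for large $\varphi$ we conclude that
$$P^n(E)\ge\frac\gamma4\,e^{-(1+\gamma)^8KH(\varphi)}\ge e^{-(1+\gamma)^9KH(\varphi)}\ge e^{-(1+\varepsilon)KH(\varphi)} .\qquad∎$$

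## Appendix B: Proof of Theorem 3

Fix $P\in\mathcal P_2$ and write $v=v(P)$. Each of $Z^{g,f}$ and $L^g$ is bounded in absolute value by $2|a(X)-Y|$ for some $a:\mathcal X\to[0,1]$. If $|Y|>T$, then $|a(X)-Y|>mn/k$. By (2), the cutoff in step 1 therefore changes the mean of any of these variables, or of its positive or negative part, by at most
$$\zeta:=\frac{2vk}{mn}.\tag{7}$$

### B.1 Trimmed Means

We use two standard inequalities [4, Chapter 2]. Let $V_1,\dots,V_n$ be i.i.d. in $[0,t]$ with $\mathbb EV_1^2\le s^2$. For $x>0$, each of the following holds with probability at least $1-e^{-x}$:
$$\frac1n\sum_iV_i\ge\mathbb EV_1-s\sqrt{\frac{2x}n},\qquad \frac1n\sum_iV_i\le\mathbb EV_1+s\sqrt{\frac{2x}n}+\frac{tx}{3n}.\tag{8}$$

**Lemma 3.** *Let $U\ge0$ satisfy $\mathbb EU^2\le s^2$, and let $j\ge1$ be an integer.*

- *(i) For $x>0$, with probability at least $1-e^{-x}$, we have $\tau_j(U)\ge\mathbb EU-s(\sqrt j+\sqrt{2x})/\sqrt n$.*
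- *(ii) For $u\ge1$, with probability at least $1-2e^{-uj}$, we have $\tau_j(U)\le\mathbb EU+e^us\sqrt{j/n}$.*

*Proof.* We may assume $s>0$.

(i) Let $t=\frac s2\sqrt{n/j}$ and $V=\min\{U,t\}$. Then $\tau_j(U)\ge\frac1n\sum_iV_i-jt/n$. Since $(z-t)_+\le z^2/(4t)$, we also have $\mathbb EV\ge\mathbb EU-s^2/(4t)$. The two losses add up to $s\sqrt{j/n}$. Now apply the first inequality in (8).

(ii) Let $t=e^{(1+u)/2}s\sqrt{n/j}$ and $V=\min\{U,t\}$. The probability that at least $j$ of the $U_i$ exceed $t$ is at most $(en/j)^j(s^2/t^2)^j=e^{-uj}$. Otherwise, $\tau_j(U)\le\frac1n\sum_iV_i$. By (8) with $x=uj$, with probability at least $1-e^{-uj}$ this average is at most
$$\mathbb EU+s\sqrt{j/n}\,\Big(\sqrt{2u}+\frac u3e^{(1+u)/2}\Big).$$
For $u\ge1$, the two terms in parentheses are at most $0.53e^u$ and $0.41e^u$. ∎

### B.2 The Uniform Guarantee

**Proposition 2.** *Let $m\ge5$ and $k\ge\ell=\lceil\log(6M^{m+1}/\delta)\rceil$. The excess risk of Algorithm 1 is at most*
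$$\frac vn\Big[\Big(1+\frac{11}m\Big)k+160\,m\ell\Big],$$
*both in expectation and with probability at least $1-\delta$.*

*Proof.* Fix $u\ge1$ and let $\omega=e^u\sqrt{\ell/n}$. For a pair $(g,f)$, write $Z=Z^{g,f}$ and $s=2\sqrt v\,\|g-f\|$. We apply Lemma 3 using (4), taking $x=u\ell$ in part (i) and noting that $1+\sqrt{2u}\le e^u$. With probability at least $1-6e^{-u\ell}$,
$$\mathbb E\bar Z_+-s\big(\sqrt{k/n}+\omega\big)\le\tau_k(\bar Z_+)\le\tau_\ell(\bar Z_+)\le\mathbb E\bar Z_++s\omega,\qquad |\tau_\ell(\bar Z_-)-\mathbb E\bar Z_-|\le s\omega .$$
There are at most $M^{m+1}$ pairs. By (7), with probability at least $1-\delta e^{-(u-1)\ell}$, all of them satisfy
$$-\zeta-s\big(\sqrt{k/n}+2\omega\big)\le\hat Z(g,f)-\mathbb EZ^{g,f}\le\zeta+2s\omega.\tag{9}$$

On this event, (4) and the upper bound in (9) give
$$S(g^\circ)\le\zeta+\sup_{d\ge0}\Big(4\sqrt v\,\omega d-\frac{d^2}{m+1}\Big)=\zeta+4(m+1)v\omega^2 .$$
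The right-hand side is nonnegative, so it also bounds $S(\hat f)$, and hence $\hat Z(\hat f,f^\star)$. Put $d=\|\hat f-f^\star\|$. By (4) and the lower bound in (9),
$$\begin{aligned}\mathcal E_P(\hat f)&\le2\zeta+4(m+1)v\omega^2+2\sqrt v\,d\big(\sqrt{k/n}+2\omega\big)-\kappa d^2\\&\le2\zeta+4(m+1)v\omega^2+\frac v\kappa\big(\sqrt{k/n}+2\omega\big)^2 .\end{aligned}$$
Now use $(y+z)^2\le(1+\frac1m)y^2+(m+1)z^2$. For $m\ge5$, we have $(1+\frac1m)/\kappa\le1+\frac7m$ and $1/\kappa\le2$. Therefore
$$\mathcal E_P(\hat f)\le\frac vn\Big[\Big(1+\frac{11}m\Big)k+12(m+1)e^{2u}\ell\Big].$$

Taking $u=1$ proves the bound in probability. For the expectation, let
$$R=\frac{n\mathcal E_P(\hat f)/v-(1+11/m)k}{12e^2(m+1)\ell}.$$
Letting $u$ vary and using $\ell\ge6$, we get $P^n(R>z)\le z^{-\ell/2}\le z^{-3}$ for all $z\ge1$. Thus $\mathbb ER\le3/2$. The claim follows from $18e^2(m+1)\le160m$. ∎

### B.3 The Universal Guarantee

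**Lemma 4.** *For every $a>0$, there is $c>0$, depending only on $a$ and $v$, with the following property. If $U$ is a function of $(X,Y)$ with $0\le U\le2(\sqrt v+|\xi|)$, then for all $n$ and all $t\ge1$,*
$$P^n\Big(\frac1n\sum_iU_i\mathbf 1\{|\xi_i|\le t\}>\mathbb EU+a\Big)\le e^{-cn\lambda(t)} .$$

*Proof.* Let $V=U\mathbf 1\{|\xi|\le t\}$ and $B=2\sqrt v+4$, and let $0<\theta\le\lambda(t)/(8B)$. For an integer $i\ge0$ with $2^i<t$, let $p_i$ be the probability of the event $A_i=\{2^i<|\xi|\le2^{i+1}\}$. We may ignore indices with $p_i=0$.

On $A_i$ we have $V\le B2^i$. By the definition of $\lambda$,
$$e^{\theta V}\le e^{\lambda(t)2^i/8}\le(2/p_i)^{1/8}\qquad\text{on }A_i .$$
Since $p_i\le v4^{-i}$,
$$\mathbb E\big[V^{3/2}e^{\theta V}\mathbf 1_{A_i}\big]\le2B^{3/2}2^{3i/2}p_i^{7/8}\le2B^{3/2}v^{7/8}2^{-i/4}.$$
The event $\{|\xi|\le1\}$ contributes at most $2B^{3/2}$. Summing gives $\mathbb E[V^{3/2}e^{\theta V}]\le D$, where $D$ depends only on $v$.

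For $z\ge0$, we have $e^z\le1+z+z^{3/2}e^z$. Hence $\mathbb Ee^{\theta V}\le\exp(\theta\,\mathbb EU+D\theta^{3/2})$. Choose
$$\theta=\lambda(t)\min\Big\{\frac1{8B},\frac{a^2}{4D^2}\Big\}.$$
Since $\lambda\le1$, we have $D\sqrt\theta\le a/2$. Chernoff's bound now gives the estimate $e^{-n\theta a/2}$. ∎

**Proposition 3.** *There are $c,C,\varphi_0>0$, depending only on $(P,\mathcal F,m)$, such that whenever $n/k\ge\varphi_0$ and $t\ge1$, Algorithm 1 satisfies*
$$P^n\big(\mathcal E_P(\hat f)>0\big)\le\Big(\frac{en}k\,P\Big(t<|\xi|\le\frac{2mn}k\Big)\Big)^k+Ce^{-cn\lambda(t)} .$$

*Proof.* Since $\mathcal G_m$ is finite, we can choose $a>0$ such that:

- $4a$ is smaller than every positive excess risk in $\mathcal G_m$;
- $2a\le\|g^\circ-f\|^2/(m+1)$ for every $f\in\mathcal F$ with $\|g^\circ-f\|>0$.

Let $\mathcal U$ be the finite collection of positive and negative parts of the variables $Z^{g,f}$ and $L^g$. By (2), each $U\in\mathcal U$ satisfies $U\le2(\sqrt v+|\xi|)$ and $\mathbb EU^2\le4v$. Consider the event
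$$G=\big\{|\tau_k(\bar U)-\mathbb EU|\le a\ \text{ for all }U\in\mathcal U\big\}.$$

**The algorithm succeeds on $G$.** Since $\tau_\ell\ge\tau_k$, we have $\hat Z(g^\circ,f)\le\mathbb EZ^{g^\circ,f}+2a$. By (4), this is nonpositive if $\|g^\circ-f\|>0$. If $\|g^\circ-f\|=0$, then $\hat Z(g^\circ,f)=0$ almost surely. Thus $g^\circ\in\hat{\mathcal G}$.

The criterion in step 4 is within $2a$ of $\mathcal R_P(g)-\mathbb EY^2$ for every $g$. Hence $\mathcal E_P(\hat f)\le\mathcal E_P(g^\circ)+4a\le4a$. By the choice of $a$, this forces $\mathcal E_P(\hat f)\le0$.

**Lower deviations.** For $n/k$ large enough, $\zeta+2\sqrt{vk/n}\le a/2$. By (7) and Lemma 3(i) with $s=2\sqrt v$ and $x=na^2/(32v)$,
$$P^n\big(\tau_k(\bar U)<\mathbb EU-a\big)\le e^{-na^2/(32v)} .$$

**Upper deviations.** For $n/k$ large enough, $|Y|\le T$ implies $|\xi|\le2mn/k$. Let $I=\{i:t<|\xi_i|\le2mn/k\}$. Since $\binom nk\le(en/k)^k$, the probability that $|I|\ge k$ is at most the first term in the claimed bound.

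If $|I|<k$, deleting $I$ shows that $\tau_k(\bar U)\le\frac1n\sum_iU_i\mathbf 1\{|\xi_i|\le t\}$ for all $U\in\mathcal U$. Lemma 4 controls these averages. A union bound over $\mathcal U$, together with $\lambda\le1$, completes the proof. ∎

### B.4 Proof of Theorem 3

With the parameters (5), we have $m\le45/\varepsilon$ and $\ell\le2m\log(M/\delta)$. For $C_0$ large enough, it follows that $K\ge644\,m\ell/\varepsilon$. Then $\ell\le K/2\le k\le K$, and
$$\Big(1+\frac{11}m\Big)k+160\,m\ell\le\Big(1-\frac\varepsilon4\Big)K+161\,m\ell\le K .$$
Proposition 2 now gives both uniform bounds.

Since $\varphi\le n/k\le2\varphi$, Proposition 3 gives, for large $\varphi$ and all $t\ge1$,
$$P^n\big(\mathcal E_P(\hat f)>0\big)\le\big(2e\varphi\,P(t<|\xi|\le4m\varphi)\big)^k+Ce^{-cn\lambda(t)}.\tag{10}$$
We may assume $c\le1$.

**Part (a).** Take $t=4m\varphi$. The first term in (10) vanishes.

**Part (b).** Chebyshev's inequality gives $h(u)\ge\log u$ for $u\ge\max\{v,e\}$, and $h\ge\log2$ everywhere. Hence $\lambda(t)\ge(\log t)/t$ for large $t$. With $t=c\varphi$, the bound (10) is at most
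$$\Big(\frac{2ev}{c^2\varphi}\Big)^k+C(c\varphi)^{-K}.$$
Since $k\ge(1-\varepsilon/2)K$ and $K\ge1$, this is at most $\varphi^{-(1-\varepsilon)K}$ once $\varphi$ exceeds a threshold that does not depend on $K$.

**Part (c).** By Definition 2, $h(at)/h(t)\to1$ for every $a>0$, so $h$ is slowly varying. Consequently $h(t)/t\to0$, and there is $t_0$ such that $h(t)/h(u)\le2t/u$ for $t\ge u\ge t_0$ [3, Proposition 1.3.6 and Theorem 1.5.6]. Together with $h\ge\log2$, this gives $\lambda(t)\ge h(t)/(2t)$ for large $t$.

Take $t=c\varphi/4$. For large $\varphi$, the second term in (10) is at most $Ce^{-2Kh(t)}\le Ce^{-Kh(\varphi)}$. By Definition 2 and (3), the first term equals $\exp(-(1+o(1))kH(\varphi))$, where the $o(1)$ term does not depend on $k$. Since $k\ge(1-\varepsilon/2)K$ and $H(\varphi)\to\infty$, the sum is at most $\exp(-(1-\varepsilon)KH(\varphi))$ for all large $\varphi$. ∎
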